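\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newdefinition{rmk}{Remark}[section]

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Multivariate Posterior Contraction Rate under Shrinkage Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Continuous shrinkage priors are a standard tool in sparse regression. Zhang and Ghosh obtained their posterior contraction rate in the multivariate linear model with unknown covariance matrix. We give a short proof that constructs no tests. One application of the Cauchy--Schwarz inequality shows that a posterior draw is nearly sparse and leaves a residual that looks like Gaussian noise. The true parameter has the same two properties, and linear algebra then shows that the two parameters are close. The only outside result used is Gaussian concentration. The argument also strengthens the covariance bound from the spectral to the Frobenius norm. We make explicit the conditions that the original proof uses without stating them, and show by an example that the printed condition on the design is not sufficient.
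\end{abstract}

\end{frontmatter}

\section{Introduction}

Many regression problems have several correlated responses and far more predictors than observations, with only a few predictors that matter. A Bayesian can express this by giving each row of the coefficient matrix a continuous prior with a sharp peak at zero and a heavy tail. It is then natural to ask how fast the posterior approaches the truth.

Bai and Ghosh \cite{BG} studied posterior consistency when the error covariance is known. Song and Liang \cite{SL} found the contraction rate for a single response with unknown variance. Zhang and Ghosh \cite[Theorem 1]{ZG} extended that result to a growing number of responses with an unknown covariance matrix. Their theorem is the subject of this paper.

The proof in \cite{ZG}, like those in \cite{SL,JS}, is a testing argument. It builds two families of tests from least squares fits and bounds their errors uniformly over two sets of alternatives, using a deviation inequality for noncentral Wishart matrices. It also needs a high-probability lower bound for the marginal likelihood and an estimate for Wishart eigenvalues. For spike-and-slab priors, Ning, Jeong and Ghosal \cite{NJG} and Jeong and Ghosal \cite{JG} first prove contraction in R\'enyi divergence and then convert it to the parameters. Tests can be avoided by tempering the likelihood, as in \cite{MMW,CBM}, but this changes the posterior.

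We start from the joint Bayesian law of the parameter and the data. Under this law the standardized residual matrix is exactly standard Gaussian. We transfer two of its properties, together with the sparsity of the prior, to the posterior under the true distribution. The data then have two descriptions as a nearly sparse signal plus regular noise, one from the truth and one from the posterior draw. Subtracting them gives both rates at once. No alternatives are examined, and the likelihood is evaluated only near the truth.

The transfer principle is not new. That sets of exponentially small prior mass are negligible a posteriori goes back to Barron \cite{Ba}. The version used here is a quantitative case of the remote contiguity of Kleijn \cite{Kl}, and resembles the planting argument of Achlioptas and Coja-Oghlan \cite{AC}. Prior mass conditions in $\chi^2$ divergence appear in Jiang \cite{Ji}. When the truth is itself drawn from the prior, Jalal et al.\ \cite{Ja} and Kumar et al.\ \cite{KSTZ} use the fact that a posterior draw inherits its properties. We also keep the thresholded support of \cite{SL} and the one-sided covariance neighborhood of \cite{ZG}. Our contribution is to apply the transfer to the residual matrix, so that a deterministic comparison replaces the tests.

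Section 2 states the theorem, compares it with the statement in \cite{ZG} and outlines the proof. Section 3 concludes. All proofs are in the Appendix.

\section{Posterior Contraction Rate}

\subsection{Problem Setting}

The $n\times q$ response matrix is
\[
Y=XB+E\Sigma^{1/2},
\]
where $X$ is a fixed $n\times p$ design, $B$ is $p\times q$, $\Sigma$ is positive definite, and $E$ has independent $\mathcal N(0,1)$ entries. The prior $\Pi$ on $\theta=(B,\Sigma)$ is
\begin{equation}\label{model}
\Sigma\sim\mathcal{IW}_q(\upsilon,\Phi),\qquad
\pi(B\mid\Sigma)=\prod_{j=1}^p|\Sigma|^{-1/2}g(B_j\Sigma^{-1/2}),
\end{equation}
where $\mathcal{IW}_q$ is the Inverse-Wishart distribution, $B_j$ is the $j$th row of $B$, and $g$ is a density on $\mathbb R^q$. Thus the rows of $Z=B\Sigma^{-1/2}$ are i.i.d.\ with density $g$ and independent of $\Sigma$. The true parameter is $\theta_0=(B_0,\Sigma_0)$. The nonzero rows of $B_0$ are indexed by $S_0$, and $s_0=|S_0|$. All these objects may depend on $n$. The rate is $\epsilon_n$, defined by
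\[
N:=n\epsilon_n^2=s_0\log p\;\vee\;q^2\log n\;\vee\;qs_0\log n .
\]

\subsection{Notations}

Constants do not depend on $n$, and $C>0$ may change from line to line. We write $x\lesssim y$ for $x=O(y)$, $x\prec y$ for $x=o(y)$, and $x\simeq y$ for $x\lesssim y\lesssim x$. The spectral and Frobenius norms are $\norm{A}$ and $\norm{A}_F$. The sum and the maximum of the row lengths are $\norm{A}_{2,1}$ and $\norm{A}_{2,\infty}$. Inequalities between symmetric matrices refer to the positive semidefinite order.

For $S\subseteq\{1,\dots,p\}$, $X_S$ consists of the columns of $X$ in $S$, and $B_S$ of the rows of $B$ in $S$. The orthogonal projection onto the column space of $X_S$ is $H_S$. The density and expectation of $Y$ under $\theta$ are $f_\theta$ and $\E_\theta$. Under $\theta_0$ we write $f_0$, $\E_0$ and $P_0$.

\subsection{Conditions for Posterior Contraction Rate}

The first three assumptions are those of \cite{ZG}, with the same labels.

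\begin{assumption}\label{A1}
$A_1$: $s_0\log p\prec n$.
\end{assumption}

\begin{assumption}\label{A2}
$A_2(1)$: $|X_{ij}|\le1$ for all $i,j$. \quad $A_2(2)$: $p\to\infty$.\\
$A_2(3)$: For some $\bar p\succ s_0$ and a constant $\lambda_0>0$, $X_S^TX_S\ge n\lambda_0I$ whenever $|S|\le\bar p$.
\end{assumption}

\begin{assumption}\label{A3}
$A_3(1)$: $q\lesssim\log p$. \quad $A_3(2)$: $q^2\log n\prec n$.\\
$A_3(3)$: $b_1I\le\Sigma_0\le b_2I$ for constants $b_1,b_2>0$.
\end{assumption}

The fourth records two conventions that are implicit there.

\begin{assumption}\label{A4}
$A_4(1)$: $\epsilon_n\to0$.\\
$A_4(2)$: $1\lesssim\upsilon-q+1\lesssim q$ and $n^{-C}I\le\Phi\le CqI$.
\end{assumption}

\begin{rmk}
$A_4(1)$ says that the balls in the theorem shrink. It is a hypothesis of Lemma 1 of \cite{ZG}, on which the proof there rests. $A_4(2)$ limits how the hyperparameters vary with $n$. It holds when $q,\upsilon,\Phi$ are fixed, and for choices such as $\upsilon=q+2$, $\Phi=I$. We use it only to prove
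\begin{equation}\label{massV}
\Pi(\Sigma\in V)\ge e^{-CN},\qquad
V=\{\Sigma:\Sigma_0\le\Sigma\le(1+\epsilon_n^2/q)\Sigma_0\}.
\end{equation}
This is exactly the bound quoted in Part III, Step 3 of the proof in \cite{ZG}. Our proof therefore covers all hyperparameters for which that step is valid.
\end{rmk}

\begin{theorem}\label{main}
Consider the prior \eqref{model} under $A_2(1)$, $A_2(2)$ and Assumptions \ref{A1}, \ref{A3} and \ref{A4}. Let $a_n\simeq\epsilon_n/p$ and $M_0=\gamma\norm{B_0\Sigma_0^{-1/2}}_{2,\infty}$ with $\gamma\ge1$. Suppose that, for constants $u,C>0$,
\begin{align}
\int_{\norm{x}_2\ge a_n}g(x)\,dx&\le p^{-(1+u)},\label{peak}\\
\inf_{\norm{x}_2\le M_0}g(x)&\ge p^{-C}.\label{tail}
\end{align}
Then there is a constant $\kappa$ such that the following hold for a sufficiently large constant $M$ and all large $n$.
\begin{itemize}
\item[(a)] $\E_0\,\Pi\big(\norm{\Sigma-\Sigma_0}_F\ge M\norm{\Sigma_0}\epsilon_n\mid Y\big)\le3e^{-n\epsilon_n^2}$.
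\item[(b)] If $A_2(3)$ holds with $\bar p\ge\kappa\,n\epsilon_n^2/\log p$, then
\[
\E_0\,\Pi\big(\norm{(B-B_0)\Sigma_0^{-1/2}}_F\ge M\epsilon_n\mid Y\big)\le3e^{-n\epsilon_n^2}.
\]
\end{itemize}
In particular, these posterior probabilities tend to zero in $P_0$-probability.
\end{theorem}

\begin{rmk}
Part (a) implies the spectral norm bound of \cite{ZG}. In the Frobenius norm, the bound obtained there is weaker by a factor of at least $\sqrt q$. Part (a) also needs no eigenvalue condition on $X$.
\end{rmk}

\begin{rmk}
The statement in \cite{ZG} asks only for $\bar p\succ s_0$. Its proof, however, applies $A_2(3)$ to sets of size $\tilde p+s_0$, where $\tilde p$ is a large multiple of $n\epsilon_n^2/\log p$. That is the condition in (b). It follows from $\bar p\succ s_0$ whenever $n\epsilon_n^2\lesssim s_0\log p$, for example when $q$ is bounded, $p\ge n$ and $s_0\ge1$. In general $\bar p\succ s_0$ alone is not enough for any proof, as the next result shows.
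\end{rmk}

\begin{proposition}\label{example}
There is a model satisfying Assumptions \ref{A1}--\ref{A4}, \eqref{peak} and \eqref{tail}, with $\gamma=2$, in which $\Pi(\norm{(B-B_0)\Sigma_0^{-1/2}}_F\ge M\epsilon_n\mid Y)\to1$ in $P_0$-probability for every $M$.
\end{proposition}

The proof of Theorem \ref{main} uses the joint law $\J$ of $(\theta,Y)$, under which $\theta\sim\Pi$ and $Y\mid\theta\sim f_\theta$, and the standardized residual
\[
E_\theta=(Y-XB)\Sigma^{-1/2}.
\]
It has three parts.\\
(I) An event of $\J$-probability $e^{-KN}$, with $K$ large, has negligible posterior probability under $P_0$.\\
(II) Outside such an event, $Z$ has few large rows, and $E_\theta$ has nearly orthogonal columns and a small projection on every small set of predictors.\\
(III) If $E_{\theta_0}$ has these properties too, then $\theta$ is close to $\theta_0$.

\section{Conclusion and Future Work}

The contraction theorem of \cite{ZG} follows from a prior mass estimate, two union bounds and a comparison of two descriptions of the same data. The Inverse-Wishart distribution enters only through \eqref{massV}, so any covariance prior with that property may replace it. We have not treated variable selection, which calls for finer comparisons than a transfer with a factor $e^{CN}$ allows. It would be interesting to know whether a localized transfer can supply them.

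\section*{Appendix}

Throughout, $n$ is large. We use Gaussian concentration \cite[Theorem 5.6]{BLM}: if $E$ is a standard Gaussian matrix and $h$ is $1$-Lipschitz for the Frobenius norm, then
\begin{equation}\label{conc}
P\big(h(E)>\E h(E)+x\big)\le e^{-x^2/2},\qquad x>0.
\end{equation}
The columns of $X$ have length at most $\sqrt n$, so the triangle inequality gives
\begin{equation}\label{design}
\norm{XD}_F\le\sqrt n\,\norm{D}_{2,1}\qquad\text{for all }D\in\mathbb R^{p\times q}.
\end{equation}

\begin{proof} (Theorem \ref{main})

\textbf{Part I}: \emph{Transfer from $\J$ to $P_0$.}
For a measurable set $F$ of pairs $(\theta,Y)$, let $\psi(Y)=\Pi(\{\theta:(\theta,Y)\in F\}\mid Y)$. Since $\psi(Y)=\J(F\mid Y)$, we have $\int\E_\theta\psi\,d\Pi(\theta)=\J(F)$. By the Cauchy--Schwarz inequality and $\psi^2\le\psi$,
\[
(\E_0\psi)^2\le\E_\theta\psi\cdot\int f_0^2/f_\theta\qquad\text{for every }\theta .
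\]
Lemma \ref{mass} below gives a set $U$ of prior mass at least $e^{-CN}$ on which $\int f_0^2/f_\theta\le e^{CN}$. Integrating over $U$ with respect to $\Pi$ yields
\begin{equation}\label{transfer}
(\E_0\psi)^2\le e^{C_0N}\,\J(F),
\end{equation}
with a constant $C_0$ that does not depend on $F$. Fix
\[
K=C_0+2,\qquad\kappa=1+K/u,\qquad m=\kappa N/\log p .
\]

\textbf{Part II}: \emph{Sparse coefficients and regular residuals.}
Let $S(\theta)=S_0\cup\{j:\norm{Z_j}_2\ge a_n\}$. Since $s_0\le N/\log p$, the event $|S(\theta)|>m$ requires at least $l=\lfloor KN/(u\log p)\rfloor+1$ rows with $\norm{Z_j}_2\ge a_n$. By \eqref{peak} and a union bound,
\begin{equation}\label{sparse}
\Pi(|S(\theta)|>m)\le p^{\,l}\,p^{-(1+u)l}\le e^{-KN}.
\end{equation}

Let $t=L\sqrt N$, for a constant $L$ chosen below. Call $E\in\mathbb R^{n\times q}$ \emph{regular} if
\[
d(E):=\min_{Q^TQ=nI_q}\norm{E-Q}_F\le t
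\qquad\text{and}\qquad
\norm{H_SE}_F\le t\ \text{ for }1\le|S|\le m .
\]
These conditions involve at most $(p+1)^m\le e^{2\kappa N}$ functions of $E$, each $1$-Lipschitz. Let $E$ be standard Gaussian. Then $\E\norm{H_SE}_F^2\le qm\lesssim N$ by $A_3(1)$. Replacing the singular values $\sigma_i$ of $E$ by $\sqrt n$ shows that
\[
d(E)^2\le\sum_{i=1}^q(\sigma_i-\sqrt n)^2\le\frac1n\sum_{i=1}^q(\sigma_i^2-n)^2=\frac1n\norm{E^TE-nI_q}_F^2,
\]
and the right side has mean $q(q+1)\lesssim N$. So all these functions have mean at most $C_1\sqrt N$, for a constant $C_1$. By \eqref{conc},
\begin{equation}\label{regular}
P(E\text{ is not regular})\le e^{2\kappa N-(L-C_1)^2N/2}\le e^{-KN}
\end{equation}
if $L$ is large. Fix such an $L$ that also satisfies $pa_n\le L\epsilon_n$.

Now let $F$ be the event that $|S(\theta)|>m$ or $E_\theta$ is not regular. Under $\J$ the matrix $E_\theta$ is standard Gaussian, so $\J(F)\le2e^{-KN}$ by \eqref{sparse} and \eqref{regular}. By \eqref{transfer}, $\E_0\psi\le2e^{-N}$. Under $P_0$ the matrix $E_{\theta_0}$ is standard Gaussian, so it is regular except with probability at most $e^{-N}$. It therefore suffices to bound the two errors when $(\theta,Y)\notin F$ and $E_{\theta_0}$ is regular.

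\medskip
\textbf{Part III}: \emph{Comparing two descriptions of $Y$.}
Fix such a pair $(\theta,Y)$. Put $S=S(\theta)$, $D=B-B_0$ and $\rho=(\norm{\Sigma}\vee\norm{\Sigma_0})^{1/2}$. For $j\notin S$ we have $D_j=Z_j\Sigma^{1/2}$ and $\norm{Z_j}_2<a_n$. Hence, using \eqref{design},
\begin{equation}\label{off}
\norm{D_{S^c}}_{2,1}\le L\epsilon_n\rho,\qquad\norm{X_{S^c}D_{S^c}}_F\le t\rho .
\end{equation}
Since $Y=XB+E_\theta\Sigma^{1/2}=XB_0+E_{\theta_0}\Sigma_0^{1/2}$,
\begin{equation}\label{two}
X_SD_S+X_{S^c}D_{S^c}=E_{\theta_0}\Sigma_0^{1/2}-E_\theta\Sigma^{1/2}.
\end{equation}
Multiply by $H_S$. The first term is unchanged, and each of the other three then has norm at most $t\rho$. Therefore
\begin{equation}\label{on}
\norm{X_SD_S}_F\le3t\rho,
\end{equation}
and both sides of \eqref{two} have Frobenius norm at most $4t\rho$.

Let $Q$ and $Q_0$ attain $d(E_\theta)$ and $d(E_{\theta_0})$, and put $T=Q\Sigma^{1/2}/\sqrt n$ and $T_0=Q_0\Sigma_0^{1/2}/\sqrt n$. Then $T^TT=\Sigma$, $T_0^TT_0=\Sigma_0$, and $\norm{T-T_0}_F\le(4t\rho+2t\rho)/\sqrt n=6L\epsilon_n\rho$. It follows that
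\[
\norm{\Sigma-\Sigma_0}_F=\norm{T^T(T-T_0)+(T-T_0)^TT_0}_F\le12L\epsilon_n\rho^2 .
\]
In particular $\rho^2\le\norm{\Sigma_0}+12L\epsilon_n\rho^2$. Since $\epsilon_n\to0$, this gives $\rho^2\le2\norm{\Sigma_0}$, and (a) holds for any $M>24L$.

In (b) we have $|S|\le m\le\bar p$. So $A_2(3)$, \eqref{on} and \eqref{off} give
\[
\norm{D\Sigma_0^{-1/2}}_F\le\frac{\norm{D_S}_F+\norm{D_{S^c}}_F}{\sqrt{b_1}}
\le\Big(\frac3{\sqrt{\lambda_0}}+1\Big)\sqrt{\frac{2b_2}{b_1}}\;L\epsilon_n .\qedhere
\]
\end{proof}

\begin{proof} (Proposition \ref{example})
Take $q=s_0=1$, $\upsilon=\Phi=\Sigma_0=1$, $B_0=(1,0,\dots,0)^T$ and $p=2\lceil\log\log n\rceil$. Then $\epsilon_n^2=(\log n)/n$ and $M_0=2$. The $n\times p$ matrix $G_{ij}=\cos(2\pi ij/n)$ satisfies $G^TG=\frac n2I$. Put $X=\frac12G(I-\one\one^T/p)$, where $\one$ is the vector of ones. Then $|X_{ij}|\le1$, $X\one=0$ and $X^TX=\frac n8(I-\one\one^T/p)$. So $A_2(3)$ holds with $\bar p=p/2$ and $\lambda_0=1/16$, and Assumptions \ref{A1}--\ref{A4} are satisfied.

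Let $a_n=\epsilon_n/p$, $w=p^{-3}$ and $r=n^{-1/3}$. Write $k_c$ for the uniform density on $[-c,c]$, and define
\[
h=(1-w)k_{a_n}+wk_2,\qquad g(x)=(1-2w)h(x)+wh(x-5)+wk_r(x-6).
\]
Then \eqref{peak} holds with $u=1$, and \eqref{tail} holds with $C=4$.

On the set $W=\{\max_j|Z_j-B_{0j}|\le r\}$ we have $g(Z_1)\le1$, $g(Z_1+5)\ge w/(2r)$, and $g(Z_j+5)\ge wg(Z_j)$ for $j\ge2$. So on $W$ the shift $(Z,\Sigma)\mapsto(Z+5\cdot\one,\Sigma)$ multiplies the prior density by at least $w^p/(2r)$. It leaves the likelihood unchanged, because $X\one=0$. Hence, for every $Y$,
\[
\Pi(W\mid Y)\le2r\,w^{-p}=2n^{-1/3}p^{3p}\to0 .
\]
By Theorem \ref{main}(a), the posterior probability of $|\Sigma-1|\le C\epsilon_n$ tends to one. On that event, $\norm{B-B_0}_F<M\epsilon_n$ implies $Z\in W$, since $\epsilon_n\prec r$. The claim follows.
\end{proof}

\begin{lemma}\label{mass}
Under the hypotheses of Theorem \ref{main}(a), there is a set $U$ such that $\Pi(U)\ge e^{-CN}$ and $\int f_0^2/f_\theta\le e^{CN}$ for all $\theta\in U$.
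\end{lemma}

\begin{proof}
Write $z_j=B_{0j}\Sigma^{-1/2}$. With $V$ as in \eqref{massV}, let
\[
U=\big\{\theta:\ \Sigma\in V,\ \ \norm{Z_j-z_j}_2\le a_n+n^{-1}1\{j\in S_0\}\text{ for all }j\big\}.
\]

\textbf{Step 1}: \emph{The integral.}
On $U$ we have $\Sigma^{-1}\le\Sigma_0^{-1}\le2\Sigma^{-1}$ and $|\Sigma|\le e^{\epsilon_n^2}|\Sigma_0|$. Hence $f_\theta\ge e^{-N/2}f_{(B,\Sigma_0)}$ pointwise. Completing the square and using \eqref{design},
\[
\log\int\frac{f_0^2}{f_\theta}\le\frac N2+\norm{X(B-B_0)\Sigma_0^{-1/2}}_F^2
\le\frac N2+2n\Big(pa_n+\frac{s_0}n\Big)^2\lesssim N,
\]
since $pa_n\lesssim\epsilon_n$ and $s_0/n\le\epsilon_n^2\le\epsilon_n$.

\textbf{Step 2}: \emph{Proof of \eqref{massV}.}
Since $\epsilon_n^2/q\ge q/n$, the set $V$ contains every symmetric matrix whose entries are within $b_1/(2n)$ of those of $\Sigma_0+\frac{b_1q}{2n}I$. These matrices form a cube of volume $(b_1/n)^{q(q+1)/2}$. The Inverse-Wishart log density is
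\begin{multline*}
\frac\upsilon2\log|\Phi/2|-\frac{\upsilon+q+1}2\log|\Sigma|-\frac12\tr(\Phi\Sigma^{-1})\\
-\frac{q(q-1)}4\log\pi-\sum_{i=1}^q\log\Gamma\Big(\frac{\upsilon+1-i}2\Big).
\end{multline*}
On $V$ the eigenvalues of $\Sigma$ lie in $[b_1,2b_2]$, and by $A_4(2)$ the arguments of $\Gamma$ lie in $[1/C,Cq]$. With the bounds on $\Phi$, each of the five terms is therefore at least $-Cq^2\log n\ge-CN$. Multiplying by the volume gives \eqref{massV}.

\textbf{Step 3}: \emph{The rows.}
Fix $\Sigma\in V$. Then $\norm{z_j}_2\le M_0$, because $\Sigma^{-1}\le\Sigma_0^{-1}$. Suppose first that $\norm{z_j}_2\le1/n$. This includes all $j\notin S_0$, where $z_j=0$. The $j$th condition in $U$ then holds whenever $\norm{Z_j}_2<a_n$, which has probability at least $1-1/p$ by \eqref{peak}.

Otherwise $j\in S_0$. Move from $z_j$ a distance $1/(2n)$ toward the origin, and take the ball of radius $1/(2n)$ about that point. It lies within $1/n$ of $z_j$ and within $M_0$ of the origin, and it contains a cube of side $1/(n\sqrt q)\ge n^{-2}$. By \eqref{tail}, the $j$th condition has probability at least $p^{-C}n^{-2q}$. The rows are independent, so
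\[
\Pi(U\mid\Sigma)\ge(1-1/p)^p\,\big(p^{-C}n^{-2q}\big)^{s_0}\ge\tfrac14e^{-(C+2)N}.
\]
Together with \eqref{massV}, this gives the lower bound on $\Pi(U)$.
\end{proof}

\end{document}
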